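# Near-Optimal Lookup Tables for Kernel Aggregation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chan, U, Cheng, Yiu and Mittal bound a sum of additive kernels within a factor $1+\varepsilon$ by using a table of $\Omega(1/\varepsilon)$ entries per dimension. With $O(t)$ query time per dimension, piecewise polynomials reduce the table to about $\varepsilon^{-1/t}$ words. In this paper, we show that the optimal exponent for the $\chi^2$ and JS kernels is $1/t^2$, up to powers of $\log t$. Our deterministic structure, the residue table, uses $\varepsilon^{-O(\log^7t/t^2)}$ words per dimension, and every deterministic structure needs $\varepsilon^{-\Omega(1/t^2)}$. With space polylogarithmic in $1/\varepsilon$, the time per dimension falls from nearly $\log(1/\varepsilon)$ to nearly $\sqrt{\log(1/\varepsilon)}$, and the square root cannot be improved. For the intersection kernel, we obtain constant time per dimension with near-optimal space.

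**Index Terms**—Additive kernels, lookup tables, time-space trade-off, lower bounds

## 1 Introduction

Prediction with a kernel model requires a weighted sum of kernel values between a query $\mathbf q$ and a set $P$ of $n$ points. For $d$-dimensional histograms, the kernel is often additive, and the sum takes the form

$$\mathcal F_P(\mathbf q)=\sum_{\ell=1}^d\mathcal F_{P_\ell}(q_\ell),\qquad \mathcal F_{P_\ell}(q)=\sum_{i=1}^n w_iK(q,p_{i\ell}).$$

Table 1 lists the usual choices of $K$. Weights and data coordinates are positive unless stated otherwise, and $\log$ has base 2.

TABLE 1: Additive kernels

| Kernel | $K(q,p)$ |
|---|---|
| $\chi^2$ | $2qp/(q+p)$ |
| JS | $\frac q2\log\frac{q+p}q+\frac p2\log\frac{q+p}p$ |
| Hellinger | $\sqrt{qp}$ |
| Intersection | $\min(q,p)$ |

***Bounding query:*** Fix a tolerance $\varepsilon\in(0,1/16]$. Given $\mathbf q$, return two numbers such that

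$$\underline F\le\mathcal F_P(\mathbf q)\le\widehat F\le(1+\varepsilon)\underline F.\tag{1}$$

These numbers answer the approximate kernel aggregation query. They also answer the threshold query whenever the threshold lies outside $[\underline F,\widehat F]$.

The main theorem of Chan et al. on additive kernels [1, Theorem 3] achieves (1) in $O(d)$ time, provided that each $q_\ell$ lies in a known range $[q^{(min)},q^{(max)}]$. Its tables grow at least linearly in $1/\varepsilon$. We ask how small the tables can be for a given query time.

Table 2 summarizes the answer. Throughout, $b=\lceil\log(1/\varepsilon)\rceil$, and $r\le2+\log(q^{(max)}/q^{(min)})$ is the number of *octaves* $[2^e,2^{e+1})$ that meet the range.

TABLE 2: Cost per dimension for the $\chi^2$ and JS kernels

| Method | Time | Space in words | Time with $r\,b^{O(1)}$ words |
|---|---|---|---|
| Chan et al. [1] | $O(1)$ | $\Omega\big(\frac{q^{(max)}-q^{(min)}}{\varepsilon q^{(min)}}\big)$ | n/a |
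| Piecewise polynomials | $O(t)$ | $O(rt\,\varepsilon^{-1/t})$ | $\Theta(b/\log b)$ |
| **This paper** | $O(t)$ | $r\,\varepsilon^{-O(\log^7t/t^2)}$ | $O(b^{1/2+\eta})$, any fixed $\eta>0$ |
| **Lower bound** ($r=1$) | $t$ | $\varepsilon^{-\Omega(1/t^2)}$ | $\Omega(\sqrt{b/\log b})$ |

We make three contributions. First, we develop residue tables, which evaluate any power series with bounded coefficients in roughly the square root of the time needed by piecewise polynomials (Theorems 1 and 2). Second, we treat the intersection kernel and remove the range assumption (Theorem 3 and Corollary 1). Third, we prove that the trade-off is near-optimal, and that no method reading one contiguous record can attain it (Theorems 4 and 5). The gain over piecewise polynomials is asymptotic, and we claim no speedup at machine precision.

Section 2 reviews related work, and Section 3 describes the existing tables. Section 4 develops residue tables, which Section 5 applies to additive kernels. Section 6 proves the lower bounds, and Section 7 concludes.

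## 2 Related Work

Maji et al. [2] evaluate the intersection kernel exactly in $O(d\log n)$ time, and use piecewise constant or linear tables for other additive kernels. Chan et al. [1] add the guarantee (1). The later method PLAME [3] applies piecewise-linear approximation to SVM training. Another line of work builds feature maps [4], [5]. The $\chi^2$ map of Li et al. [5] converges geometrically, so on a fixed range it needs $O(b)$ terms per dimension, as do the local expansions of the fast multipole method [6].

Table lookup is also studied in computer arithmetic. Multipartite methods [7] spread a first-order expansion over several tables. Tables for elementary functions can be chained through addition formulas [8], but $\mathcal F_{P_\ell}$ has no such formula. Paterson and Stockmeyer [9] reduce the number of nonscalar multiplications to the square root of the degree, while still reading every coefficient. Numerical multipoint evaluation [10], [11] gains its speed from batches of queries. We know of no earlier method that answers single queries to a general analytic function with a space exponent of $o(1/t)$.

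Our construction builds on three known ideas. Splitting the argument into digit blocks of growing length is the bit-burst method of Brent [12] and the Chudnovskys [13]. Tabulating a polynomial modulo small primes and applying Chinese remaindering is due to Kedlaya and Umans [14], and was used for real polynomials by Ghosh et al. [11]. Using derivatives to work modulo prime powers appears in Bhargava et al. [15]. The new step is Lemma 3, which compresses the derivatives of the bit-burst polynomial into a short record. Our lower bound adapts the cell-sampling method (see Larsen [16]) to approximate real answers.

## 3 State-of-the-Art (SOTA) for Additive Kernels

***Cost model.*** We use the word RAM with word length $W\ge b$. Memory access, integer arithmetic, comparisons, shifts and bitwise operations take unit time. Coordinates and weights are floating-point numbers. Each of them, and each address, occupies $O(1)$ words. Thus one table entry of [1] takes $O(1)$ words.

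***Monotonicity-based tables.*** Chan et al. [1] store $\mathcal F_{P_\ell}$ on a uniform grid and return the two values adjacent to $q_\ell$. The spacing is $\varepsilon q^{(min)}$ for $\chi^2$, and it is no larger for the other kernels.

***Piecewise polynomial tables.*** A stronger baseline follows from Taylor expansion.

**Lemma 1.** *For the $\chi^2$, JS and Hellinger kernels, $\mathcal F_{P_\ell}$ is nondecreasing. For every $q_0>0$ there are coefficients $|c_i|\le1$ such that*

$$\mathcal F_{P_\ell}(q_0(1+z))=\mathcal F_{P_\ell}(q_0)\sum_{i\ge0}c_iz^i\qquad(|z|<1).$$

*Proof.* Each kernel is a positive mixture of the functions $q/(q+s)$ with $s>0$. This is immediate for $\chi^2$. The JS and Hellinger kernels equal, respectively,

$$\frac1{2\ln2}\int_0^\infty\frac q{q+s}\min\Big(1,\frac ps\Big)ds\quad\text{and}\quad\frac{\sqrt p}\pi\int_0^\infty\frac q{q+s}\frac{ds}{\sqrt s}.$$

Hence $\mathcal F_{P_\ell}$ is also such a mixture, and it is nondecreasing. With $q=q_0(1+z)$ and $\theta=q_0/(q_0+s)$, we have

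$$\frac q{q+s}=\theta\Big(1+(1-\theta)\sum_{i\ge1}(-\theta)^{i-1}z^i\Big).$$

Every coefficient has absolute value at most $\theta$, and the mixture of $\theta$ is $\mathcal F_{P_\ell}(q_0)$. □

By Lemma 1, $t$ terms suffice on a segment of relative length $\Theta(\varepsilon^{1/t})$. This gives $O(t)$ time and $O(rt\,\varepsilon^{-1/t})$ words per dimension. Theorem 5 will show that a better choice of basis can improve this exponent only by a constant factor.

## 4 Residue Tables for Power Series

In this section, $f(x)=\sum_{i\ge0}c_ix^i$ is any real series with $|c_i|\le1$. We first replace $f(x)$ by a short integer (Section 4.1). We then obtain its residue modulo a large prime power from one short record (Section 4.2), and combine the residues (Section 4.3).

Fix integers $\rho\ge2$ and $m\ge1$ such that $L=\rho^m$ satisfies $L\log L\le b$. Put

$$a=\lceil\sqrt L\rceil,\qquad\lambda=\Big\lceil\frac{b+10}L\Big\rceil+3\lceil\log L\rceil+C_0,\qquad\beta=2^\lambda.$$

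By Chebyshev's estimate, $(\beta,2\beta]$ contains $\Omega(\beta/\log\beta)$ primes. Since $\beta\ge2^{C_0}L^3$, we can fix the absolute constant $C_0\ge3$ so that it contains at least $2L^2$ primes. Note that $L\lambda=O(b)$.

### 4.1 Reduction to a Short Integer

Let $0\le x<1/\beta$. For $0\le s<m$, let $x_s$ be the part of $x$ formed by its base-$\beta$ digits in positions $\rho^s+1,\dots,\rho^{s+1}$ after the point. Let $L_s=L/\rho^s$. Choose $\tilde c_i\in\beta^{-L}\mathbb Z$ with $|\tilde c_i|\le1$ and $|\tilde c_i-c_i|\le\beta^{-L}$.

We work with polynomials in a formal variable $\xi$. Write $\mathrm{rem}_j(G)$ and $\mathrm{quo}_j(G)$ for the remainder and quotient of $G$ on division by $\xi^j$. Define

$$E(z)=\sum_{i<L}\frac{z^i\xi^i}{i!},\qquad G_m=1,\qquad G_s=\mathrm{rem}_{L_s}\big(E(x_s)G_{s+1}\big).\tag{2}$$

Let $\Lambda$ be the linear functional with $\Lambda(\xi^i)=i!\,\tilde c_i$ for $i<L$ and $\Lambda(\xi^i)=0$ for $i\ge L$. Finally, put

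$$H=\beta^{(\rho m+1)L},\qquad Z=H\cdot\Lambda(G_0).$$

**Lemma 2.** *$Z$ is an integer, $|Z|\le2H$, and $|Z/H-f(x)|\le2^{-b-6}$.*

*Proof.* Call a tuple $(i_0,\dots,i_{m-1})$ of nonnegative integers *admissible* if $i_s+\dots+i_{m-1}<L_s$ for every $s$. Write $I$ for the sum of the tuple. Expanding (2) gives

$$\Lambda(G_0)=\sum_{\text{admissible}}\tilde c_I\binom I{i_0,\dots,i_{m-1}}\prod_sx_s^{i_s}.\tag{3}$$

Since $\beta^{\rho^{s+1}}x_s$ is an integer and $i_s<L_s$, the number $\beta^{\rho L}x_s^{i_s}$ is an integer. Hence $Z$ is an integer. With $\bar x=\sum_sx_s$, we also get $|\Lambda(G_0)|\le\sum_I\bar x^I\le2$.

The sum in (3), taken over all tuples, would equal $\sum_I\tilde c_I\bar x^I$. Fix $s$ and let $y=x_s+\dots+x_{m-1}$, so that $y<\beta^{-\rho^s}\le1/4$. The terms that violate the condition for $s$ have total absolute value at most

$$\sum_{j\ge L_s}\sum_{i\ge0}\binom{i+j}j(\bar x-y)^iy^j=\sum_{j\ge L_s}\frac{y^j}{(1-\bar x+y)^{j+1}}\le4(2y)^{L_s}\le4\cdot2^{L_s}\beta^{-L}.$$

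The $L_s$ are distinct integers not exceeding $L$, so these bounds add up to at most $8\cdot2^L\beta^{-L}$.

Rounding the coefficients changes the value by at most $2\beta^{-L}$. Replacing $x$ by $\bar x$ changes it by at most $4\beta^{-L}$, because $|f'|\le4$ on $[0,1/2]$. The total error is at most $2^{L+4}\beta^{-L}\le2^{-b-6}$. □

### 4.2 A Long Residue from a Short Record

Fix a prime $\mathfrak p\in(\beta,2\beta]$, and let $M=\mathfrak p^a$. All denominators above are coprime to $\mathfrak p$, since $\mathfrak p$ is odd and exceeds $L$. In this subsection we therefore work over the ring $\mathbb Z/M\mathbb Z$. Write

$$x_s=\alpha_s+\delta_s,\qquad\alpha_s\in\{0,\dots,\mathfrak p-1\},\qquad\mathfrak p\mid\delta_s.$$

The tuple $\alpha=(\alpha_0,\dots,\alpha_{m-1})$ is the table address. The Taylor coefficients of $Z$ at $\alpha$ of total order below $a$ determine $Z\bmod M$, but there are $\binom{a+m-1}m$ of them. We show that $O(m^2a)$ numbers suffice.

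For $0\le s\le j\le m$, define polynomials that depend only on $\alpha$:

$$B_{m,m}=1,\qquad B_{s,s}=\xi^{L_s}\ \ (s<m),\qquad B_{s,j}=\mathrm{rem}_{L_s}\big(E(\alpha_s)B_{s+1,j}\big)\ \ (s<j).$$

**Definition 1.** *The record of $(\mathfrak p,\alpha)$ consists of the following vectors, each of $a$ residues modulo $M$:*

1. *for $0\le s<j\le m$, the coefficients of $\xi^{L_s-a},\dots,\xi^{L_s-1}$ in $B_{s,j}$, where negative powers have coefficient zero;*
2. *for $0\le j\le m$, the values $H\cdot\Lambda(\xi^iB_{0,j})$ for $0\le i<a$.*

At query time, we start from $Q_{m,m}=1$ and compute, for $s=m-1,\dots,0$,

$$Q_{s,j}=E(\delta_s)\,Q_{s+1,j}\quad(j>s),\qquad Q_{s,s}=-\sum_{j>s}\mathrm{quo}_{L_s}\big(Q_{s,j}B_{s,j}\big).\tag{4}$$

**Lemma 3.** *Every $Q_{s,j}$ has degree below $a$, and (4) uses only those coefficients of $B_{s,j}$ that are in the record. Moreover,*

$$Z\equiv\sum_{j=0}^m\sum_{i<a}\big([\xi^i]Q_{0,j}\big)\cdot H\Lambda(\xi^iB_{0,j})\pmod M,\tag{5}$$

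*where $[\xi^i]$ extracts the coefficient of $\xi^i$.*

*Proof.* Call a polynomial *tapered* if its coefficient of $\xi^i$ is a multiple of $\mathfrak p^i$ for every $i$. Tapered polynomials form a ring that contains each $E(\delta_s)$. They have degree below $a$, since $\mathfrak p^a=0$.

Let $Q$ be tapered and let $\deg B<L_s$. For $v\ge0$,

$$[\xi^v]\,\mathrm{quo}_{L_s}(QB)=\sum_{v<i<a}\big([\xi^i]Q\big)\big([\xi^{L_s+v-i}]B\big).$$

This is a multiple of $\mathfrak p^{v+1}$, and it involves only coefficients of $B$ with index above $L_s-a$. The first two claims follow by induction.

Next, we prove by downward induction on $s$ that

$$G_s=\sum_{j=s}^mQ_{s,j}B_{s,j}.\tag{6}$$

This holds for $s=m$. The binomial theorem gives $E(x_s)\equiv E(\delta_s)E(\alpha_s)$ modulo $\xi^L$, and $L_s\le L$. Hence

$$\begin{aligned}G_s&=\mathrm{rem}_{L_s}\Big(\sum_{j>s}E(\delta_s)Q_{s+1,j}\cdot E(\alpha_s)B_{s+1,j}\Big)\\&=\mathrm{rem}_{L_s}\Big(\sum_{j>s}Q_{s,j}B_{s,j}\Big)=\sum_{j>s}Q_{s,j}B_{s,j}+Q_{s,s}\,\xi^{L_s}.\end{aligned}$$

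This proves (6). Applying $H\Lambda$ to the case $s=0$ gives (5). □

### 4.3 Fast Computation

A vector of $a$ residues has $O(a^2\lambda)=O(b)$ bits, so it fits in $O(1)$ words. Standard packed arithmetic lets us compute with it without unpacking it.

**Lemma 4.** *A record occupies $O(m^2)$ words. Given $x$, we can locate its record and compute $Z\bmod M$ in $O(m\log L)$ time.*

*Proof.* Let $h=3a(\lambda+1)$, so that $aM^2<2^h$. We pack a polynomial of degree below $2a$ into one integer, with $3h$ bits per coefficient. This takes $O(1)$ words. All masks and constants below are precomputed.

***Ring operations.*** One integer operation adds or multiplies two polynomials of degree below $a$, and leaves each coefficient $y$ below $2^h$. For such $y$,

$$\lfloor y/M\rfloor=\big\lfloor y\lceil2^{2h}/M\rceil/2^{2h}\big\rfloor,$$

because the second fraction exceeds the first by less than $2^{-h}<1/M$. Also, $y\lceil2^{2h}/M\rceil<2^{3h}$, so the fields do not overflow. One multiplication, shift and mask therefore give all quotients. One more multiplication and a subtraction give all remainders modulo $M$. Negation is multiplication by $M-1$.

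***The polynomials $E(\delta_s)$.*** The integer $\beta^Lx_s$ is obtained by masking the digits of $x$. Multiplying it by $\beta^{-L}\bmod M$ gives $x_s\bmod M$, and thus $\alpha_s$ and $\delta_s$, in $O(1)$ time.

Start from the stored vector $(1/i!)_{i<a}$. For each $v<\lceil\log a\rceil$, select by a mask the fields whose index has bit $v$ set, and multiply them by $\delta_s^{2^v}$ modulo $M$. These powers come from repeated squaring. This yields $E(\delta_s)$ in $O(\log L)$ time.

***The recurrence.*** Read the stored vector of $B_{s,j}$ as a polynomial $B^{top}$ of degree below $a$. The quotient in (4) equals $\mathrm{quo}_a(Q_{s,j}B^{top})$, which takes a product and a shift. We store the vectors of the second kind in reverse order, so each inner sum of (5) is one coefficient of a product. Thus (4) and (5) take $O(m^2)$ time, and $m\le\log L$. □

**Theorem 1.** *There is a table of $2^{O(m\lambda)}$ words from which, for every $x\in[0,1/\beta)$, we can compute $f(x)$ with error at most $2^{-b-6}$ in $O(\rho^2m^2\sqrt L\log L)$ time.*

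*Proof.* Choose $(\rho m+2)a$ primes in $(\beta,2\beta]$. They exist because $\rho m\le L$ and $a\le L$. For each prime, store the records of all its at most $(2\beta)^m$ addresses. This takes $2^{O(m\lambda)}$ words.

The product of the moduli exceeds $\beta^{(\rho m+2)L}\ge4H$, and it occupies $O(\rho m)$ words. By Lemma 2, the residues determine $Z$. We compute each residue by Lemma 4, multiply it by its stored Chinese-remainder coefficient, and add the results. This costs $O(m\log L+\rho m)$ per prime. A final long division, in $O(\rho^2m^2)$ time, recovers $Z$, and we return $Z/H$. □

## 5 Residue Tables for Additive Kernels

### 5.1 Bounds for $\chi^2$, JS and Hellinger Kernels

We can now prove our main theorem.

**Theorem 2.** *For the $\chi^2$, JS and Hellinger kernels, there are deterministic structures that return bounds satisfying (1) for every $\mathbf q\in[q^{(min)},q^{(max)}]^d$, with the following worst-case costs.*

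*(a) For every $2\le t\le\sqrt b$: $O(dt)$ time and $O\big(dr\,\varepsilon^{-C(\log t)^7/t^2}\big)$ words. The constant $C$ and the implied constants are absolute.*

*(b) For every fixed $\eta\in(0,1)$: $O(d\,b^{1/2+\eta})$ time and $O\big(dr\,b^{O(1/\eta)}\big)$ words.*

*Proof.* Write $q_\ell=2^e(u+x)$, where $u\in[1,2)$ is a multiple of $1/\beta$ and $0\le x<1/\beta$. There are at most $dr\beta$ triples $(\ell,e,u)$. For each of them, store a power of two $\Phi$ with $\mathcal F_{P_\ell}(2^eu)\le\Phi\le4\mathcal F_{P_\ell}(2^eu)$, and let

$$f(x)=\mathcal F_{P_\ell}(2^e(u+x))/\Phi.$$

By Lemma 1 with $z=x/u$, the coefficients of $f$ have absolute value at most 1, and $f(x)\ge1/4$.

Theorem 1 returns a value $v$ within $\zeta=2^{-b-6}$ of $f(x)$. Thus $\Phi(v-\zeta)$ and $\Phi(v+\zeta)$ enclose $\mathcal F_{P_\ell}(q_\ell)$. Since $v-\zeta\ge1/8$, their ratio is at most $1+16\zeta\le1+\varepsilon/4$.

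We add these bounds over all dimensions, rounding outward to $b+\lceil\log d\rceil+O(1)$ significant bits. Each sum loses a factor of at most $1+\varepsilon/8$, so (1) holds. The space is $dr\,2^{O(m\lambda)}$ words. It remains to choose $\rho$ and $m$.

For (a), take $\rho=2$ and the largest $m\ge1$ with $m^32^{m/2}\le t$. Then $L\log L=m2^m\le t^2\le b$, and the time per dimension is $O(t)$. The same inequality gives $\lambda=O(b/2^m)$. Maximality gives $2^{m+1}>t^2/(m+1)^6$, and we also have $m\le2\log t$. Hence

$$m\lambda=O(mb/2^m)=O\big(b(\log t)^7/t^2\big).$$

For (b), take $m=\lceil3/\eta\rceil$ and $\rho=\lfloor(b/\log b)^{1/m}\rfloor$. For large $b$, we have $L\log L\le b$ and $L\ge b/(2\log b)$, so $\lambda=O(\log b)$. The time per dimension is $O(b^{1/2+2/m}\log b)=O(b^{1/2+\eta})$. Bounded values of $b$ are covered by (a). □

In particular, a fixed $t$ keeps the $O(d)$ query time of [1, Theorem 3].

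### 5.2 Bounds for Intersection Kernel

For this kernel, $\mathcal F_{P_\ell}$ is concave but not smooth. The rate $\varepsilon^{-1/2}$ is classical for approximating and encoding concave functions [17], [18]. A two-level grid attains it without searching among breakpoints (cf. Section 8.1).

**Theorem 3.** *For the intersection kernel, $O(dr\,\varepsilon^{-1/2})$ words suffice to achieve (1) in $O(d)$ time on the given range. Any deterministic structure needs $\Omega(\varepsilon^{-1/2})$ bits, already for $d=r=1$.*

### 5.3 Out-of-Range Queries and Signed Weights

Far from the data, a rescaling moves the query back into the table (cf. Section 8.2). Let $p^{(min)}$ and $p^{(max)}$ be the extreme data coordinates.

**Corollary 1.** *The upper bounds of Theorems 2 and 3 hold for all $\mathbf q\in[0,\infty)^d$, with $r=O\big(b+\log(p^{(max)}/p^{(min)})\big)$.*

For signed weights, we treat the positive and negative parts separately, as in [1]. The resulting bounds differ by at most $\varepsilon\sum_{i,\ell}|w_i|K(q_\ell,p_{i\ell})$. This is not a relative guarantee when the two parts cancel.

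## 6 Lower Bounds

In this section, $K$ is the $\chi^2$ or JS kernel, and $b\le W\le\gamma b$ for a constant $\gamma$. Other constants may depend on $\gamma$. We count only the words that a query reads and allow unlimited computation. Query coordinates come from the grid $\Gamma=[1,2)\cap2^{-b}\mathbb Z$.

### 6.1 Different Datasets Rarely Agree

**Lemma 5.** *Let $k\ge22$ and $D(y)=z_0+\sum_{i=1}^kz_iK(y,i)$, where $z_0$ is real and $z_1,\dots,z_k$ are integers, not all zero. Let $\mu$ be the fraction of $y\in\Gamma$ with $|D(y)|\le\Delta$, where $\Delta=2k^22^{-b/2}$. Then*

$$\mu\le6(k+2)^3\,2^{-b/(2k+4)}.$$

*Proof.* The claim is immediate if $\mu2^b<3(k+1)$. Otherwise, by taking evenly spaced ranks, we select $3(k+1)$ such points with gaps of at least $h=\mu/(6(k+1))$. Let $\Pi(y)=\prod_{i=1}^k(y+i)$.

For $\chi^2$, put $R=D\Pi$. For JS, put

$$R(y)=-2\ln2\cdot yD''(y)\Pi(y)=\Pi(y)\sum_{i=1}^k\frac{iz_i}{y+i}.$$

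In both cases, $R$ is a polynomial of degree at most $k$. Its value at $-i$ is $\prod_{j\ne i}(j-i)$ times $-2i^2z_i$ or $iz_i$, respectively. Thus $|R(-i)|\ge1$ for some $i\in\{1,\dots,k\}$.

There are $k+1$ points of $[1,2]$, at least $h$ apart, at which $|R|\le12\Delta h^{-2}(k+2)^k$. For $\chi^2$, any $k+1$ selected points will do. For JS, group the selected points into consecutive triples. By the mean value theorem for divided differences, the span of each triple contains a point with $|D''|\le4\Delta/h^2$, and we use these points.

Lagrange interpolation at $-i$ gives

$$1\le(k+1)\cdot12\Delta h^{-2}(k+2)^k\cdot\Big(\frac{k+2}h\Big)^k.$$

Since $24(k+1)k^2\le(k+2)^4$, we obtain $h^{k+2}\le(k+2)^{2k+4}2^{-b/2}$. The claim follows. □

### 6.2 The Time-Space Trade-off

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$, all $d\le\varepsilon^{-1/4}$ and all integers $t\ge1$. Suppose that a deterministic structure of $S$ words achieves (1) for every dataset and every $\mathbf q\in\Gamma^d$, reading at most $dt$ words. Then*

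$$S\ge c\,d\,\varepsilon^{-c/t^2}.$$

*This holds even when all weights equal 1.*

*Proof.* We may assume $S\le2^W$, as otherwise the claim is trivial. Put $k=\lceil30\gamma t\rceil+2$, $U=2^{\lfloor b/4\rfloor}\ge2^{b/5}$ and $\sigma=3(1+S/d)$.

***Datasets.*** Consider datasets of $kU$ points with unit weights. In each dimension, each value $i\in\{1,\dots,k-1\}$ occurs between $0$ and $U-1$ times, and all other entries equal $k$. Take one dataset for each of the $U^{(k-1)d}$ choices of multiplicities. Since $K(q,p)\le(q+p)/2$, all of them satisfy $\mathcal F_P\le dk^2U$ on $\Gamma^d$.

***Certificates.*** There are at most $\binom{S+dt}{dt}\le\sigma^{dt}$ sets of at most $dt$ addresses. Hence, for each dataset, one such set contains all words read by at least a fraction $\sigma^{-dt}$ of the queries. Call this set, together with its contents, the *certificate* of the dataset. There are at most $\sigma^{dt}2^{Wdt}\le2^{3Wdt}$ certificates. A certificate determines the set $A$ of queries that read only its words, and it determines their answers.

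Let $\mu_\ell$ be the maximum, over prefixes $(q_1,\dots,q_{\ell-1})$, of the fraction of $y\in\Gamma$ for which $(q_1,\dots,q_{\ell-1},y)$ extends to a member of $A$. Then

$$\prod_\ell\mu_\ell\ge|A|/|\Gamma|^d\ge\sigma^{-dt}.$$

Thus at most $d/2$ dimensions have $\mu_\ell<\sigma^{-2t}$. Call these dimensions *bad*.

***A collision.*** Label each dataset by its certificate and its multiplicities in the bad dimensions. By the choice of $k$, the number of labels is at most

$$2^{3Wdt}U^{(k-1)d/2}<U^{(k-1)d}.$$

Two datasets $P\ne P'$ therefore share a label. They receive the same bounds on $A$, so on $A$ we have

$$|\mathcal F_P-\mathcal F_{P'}|\le\varepsilon dk^2U\le2k^22^{-b/2}.$$

Let $\ell$ be the last dimension in which their multiplicities differ. It is not bad. Fix a prefix that attains $\mu_\ell$. In $\mathcal F_P-\mathcal F_{P'}$, the earlier dimensions now contribute a constant and the later ones cancel. Lemma 5 gives

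$$\sigma^{-2t}\le\mu_\ell\le6(k+2)^3\,2^{-b/(2k+4)}.$$

Since $k=O(t)$, we conclude that $\sigma=\Omega\big(2^{\Omega(b/t^2)}\big)$.

If $S<d$, every query reads fewer than $d$ distinct words. The bound then applies with $t=1$, which contradicts $\sigma<6$ for small $\varepsilon$. Hence $S\ge d$, and so $S\ge d\sigma/6$. □

Thus the exponent in Theorem 2(a) is optimal within a factor $O(\log^7t)$. Moreover, $S=d\,b^{O(1)}$ forces $t=\Omega(\sqrt{b/\log b})$, so the exponent $1/2$ in Theorem 2(b) is optimal.

The same argument separates residue tables from piecewise polynomials and feature maps, which answer a one-dimensional query from a single block of coefficients.

**Theorem 5.** *In the setting of Theorem 4, let $d=1$, and suppose that the reads of each query lie within $t$ consecutive words. Then $S=\Omega(t^{-3}\varepsilon^{-c'/t})$ for a constant $c'>0$. In particular, $S=b^{O(1)}$ forces $t=\Omega(b/\log b)$.*

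*Proof.* Use the same datasets. For each of them, some block of $t$ consecutive words answers at least a fraction $1/S$ of $\Gamma$. There are at most $S2^{Wt}<U^{k-1}$ choices of a block and its contents, so two datasets share one. Lemma 5 gives $1/S\le6(k+2)^32^{-b/(2k+4)}$. □

## 7 Conclusion

For the $\chi^2$ and JS kernels, we have determined the optimal space exponent at query time $O(dt)$ to be $1/t^2$, up to powers of $\log t$. The tables of [1] have exponent 1, and methods that read one contiguous record have exponent $\Omega(1/t)$.

The factor $\log^7t$ between our bounds remains open, as does the optimal dependence on $r$. It would also be useful to find a variant of residue tables that is competitive at moderate precision.

## 8 Appendix

### 8.1 Proof of Theorem 3

*Proof.* For each octave, let $f(x)=\mathcal F_{P_\ell}(2^e(1+x))/\Phi$ on $[0,1]$, where the power of two $\Phi$ makes $1/4\le f(0)\le1$. The function $\mathcal F_{P_\ell}$ is concave and nondecreasing, and it vanishes at 0. Hence the right derivative of $f$ is nonincreasing and lies in $[0,1]$.

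Cut $[0,1]$ into cells of length $h=2^{-\lceil(b+8)/2\rceil}$. Let $\Delta_j$ be the drop of the derivative across cell $j$, so that $\sum_j\Delta_j\le1$. Cut cell $j$ into $k_j$ equal parts, where $k_j$ is the least power of two that is at least $\max(1,\Delta_j/h)$. There are at most $3/h$ parts in total. On each part, the chord differs from $f$ by at most $\Delta_jh/k_j\le h^2$.

For each cell, store $k_j$ and a pointer to the values of $f$ at the endpoints of its parts, rounded within $2^{-b-8}$. Two indexing steps and one interpolation give $f(x)$ within $2^{-b-6}$. The bounds (1) follow as in Theorem 2.

For the lower bound, let $k$ be the largest power of two with $8k^2\varepsilon<1$. Cut $[1,2]$ into $k$ equal intervals. In each interval, place either two unit-weight points at its midpoint or one at each end. This choice changes $\mathcal F_P$ by $1/(2k)$ at that midpoint and has no effect at the other midpoints. Since $\varepsilon\mathcal F_P\le4k\varepsilon<1/(2k)$, all $2^k$ datasets need different memory contents. □

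### 8.2 Proof of Corollary 1

*Proof.* A zero coordinate contributes zero. Build the tables on the range $[\varepsilon p^{(min)}/4,\ 4p^{(max)}/\varepsilon]$. For the Hellinger kernel, the identity $\mathcal F_{P_\ell}(4^jq)=2^j\mathcal F_{P_\ell}(q)$ moves every positive query into this range.

For the other kernels and $0<u\le\varepsilon v$, define

$$K^\circ(u,v)=\begin{cases}u&\text{(intersection)},\\ 2u/(1+\varepsilon)&(\chi^2),\\ u\,(1+\ln(v/u))/(2\ln2)&\text{(JS)}.\end{cases}$$

Then $K^\circ\le K\le(1+\varepsilon)K^\circ$. For JS, this follows from

$$2\ln2\cdot K(u,v)=u\ln(v/u)+(u+v)\ln(1+u/v),$$

whose last term lies in $[u,(1+\varepsilon)u]$.

Let $\kappa=1/2$ for JS and $\kappa=0$ otherwise. For every integer $j\ge0$,

$$K^\circ(2^{-j}u,v)=2^{-j}\big(K^\circ(u,v)+\kappa ju\big),\qquad K^\circ(u,2^jv)=K^\circ(u,v)+\kappa ju.$$

We sum these identities over the data and use the symmetry of $K$. It follows that $\mathcal F_{P_\ell}(q)$ is within a factor $1+\varepsilon$ of

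$$\begin{cases}2^{-j}\mathcal F_{P_\ell}(2^jq)+\kappa jq\sum_iw_i&\text{if }2^jq\le\varepsilon p^{(min)},\\[2pt] \mathcal F_{P_\ell}(2^{-j}q)+\kappa j\sum_iw_ip_{i\ell}&\text{if }2^{-j}q\ge p^{(max)}/\varepsilon.\end{cases}$$

For an out-of-range $q$, its exponent gives in $O(1)$ time a value of $j$ for which one case applies and the rescaled query is in range. The two sums are precomputed. All terms are nonnegative, so one table query yields bounds of ratio $1+O(\varepsilon)$. Dividing $\varepsilon$ by a constant completes the proof. □
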